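# A short proof of the convergence rates for learning conditional distributions on continuous spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bénézet, Cheng and Jaimungal obtained Wasserstein convergence rates for two estimators of a conditional distribution on unit cubes, one pooling the data in a box and the other pooling nearest neighbors. We derive both rates from a single argument with two short lemmas. The first controls the pooled sample by adding one observation and using symmetry. The second controls the sampling error by one variance computation. No result on the convergence of empirical measures is assumed, and no binomial sum or order-statistic law is computed. The resulting bounds are explicit, and for two-dimensional targets they reduce a factor $\ln M$ to $\sqrt{\ln M}$, where $M$ is the sample size. The first lemma also yields the accompanying variance bounds, including the order $M^{-1}$ that was conjectured for nearest neighbors.

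## 1 Introduction

To estimate the law $P_x$ of a target $Y$ given a feature $X=x$, one may collect the observations whose features lie near $x$ and take the empirical measure of their targets. In one dimension this procedure is easy to analyze, as the following example shows (cf. [DMP23]).

Let $X$ be uniform on $[0,1]$, let $Y\in[0,1]$, and let $x\mapsto P_x$ be $L$-Lipschitz for the $1$-Wasserstein distance $\mathcal W$. Out of $M$ observations, keep the $k$ whose features are nearest to $x$. By symmetry, the smallest ball around $x$ containing them has expected mass $k/(M+1)$, so pooling them costs at most $Lk/(M+1)$ on average. Moreover, $\mathcal W$ is the $L^1$ distance between distribution functions. Given the features, each value of the empirical distribution function has variance at most $1/(4k)$. The expected error is therefore at most
$$\frac{Lk}{M+1}+\frac1{2\sqrt k}.$$

Bénézet, Cheng and Jaimungal [BCJ25] treat features and targets of arbitrary dimensions by a considerably longer route. We show that the two steps of the example, a symmetry and a variance, suffice in full generality.

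### 1.1 Main contributions

The main result of [BCJ25] is the rate of the expected error for the $r$-box and $k$-nearest-neighbor estimators, stated there as Theorems 7 and 10. (All numbers refer to the arXiv version of June 2024.) We prove it under the same assumptions in Theorems 4 and 8. The two proofs compare as follows.

| Step | In [BCJ25] | Here |
|---|---|---|
| Cost of pooling | Telescoping over product measures (Lemma 16) | Convexity of $\mathcal W$ |
| Number of points in a box | Binomial expansion and fractional moments (Lemma 18) | Lemma 10 |
| Distance to the neighbors | Order statistics, stochastic dominance, Beta integrals (Lemmas 17, 19, 20), Gautschi's inequality | Lemma 10 again |
| Sampling error | Quoted from [FG15], a multiscale argument | Lemma 11, proved with one truncation |

Thus Lemma 10 and Section 3.2 replace five lemmas and two separate proofs, while Lemma 11 replaces the imported theorem.

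Lemma 10 also gives a common proof of the two variance bounds [BCJ25, Theorems 8 and 11]. Our Theorems 5 and 9 strengthen them, and the Rademacher complexity estimate used there is not needed.

### 1.2 Related works

#### 1.2.1 Local estimators of conditional distributions

The closest argument to ours is that of Dombry, Modeste and Pic [DMP23, Proposition 1]. For real-valued targets, they separate the cost of pooling from the sampling error, and bound the latter through distribution functions. We use the same decomposition. Their Remark 2 leaves the rates for multivariate targets open.

Grid estimators appear in [BBBW22], and recently in the work of Park, Moon and Kim [PMK26], who determine the minimax rates in all dimensions. The upper bound in [PMK26] also uses convexity, together with binomial concentration and the rates for unconditional estimation. It concerns the error averaged over the feature law, whereas the results below hold at every query point and for different estimators.

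Taken separately, the two cases of Lemma 10 are classical consequences of binomial and Beta identities; see [GKKW02, Lemma 4.1] and [BD15, Chapter 1]. Exchanging an extra point with the sample is a standard device in this area, used for instance by Stone [Sto77]. For the variance, we follow [BCJ25] in starting from the Efron–Stein inequality.

#### 1.2.2 Empirical measures in Wasserstein distance

The rates contained in Lemma 11 are known [Dud69, AKT84, FG15, BL21]. The idea of bounding a transport cost by the energy of an electrostatic field is also known; see [CLPS14, AST19] and the Coulomb transport inequality of [CHM18]. Bobkov and Ledoux [BL21] implement it with Fourier series and heat-kernel smoothing on a torus. Lemma 11 is a real-space variant of these arguments. It uses the classical representation of a function by its gradient [Ste70, Chapter V], and smoothing is replaced by a cut of the kernel at one radius.

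### 1.3 Organization of the paper

Section 2 states the results and compares them with those of [BCJ25]. Section 3 contains the proofs, and Section 4 notes some limitations.

## Notations and terminologies

- $\|\cdot\|$ is the sup-norm, and $B(x,t)$ is the closed ball of center $x$ and radius $t$ for this norm.
- $\mathcal P(E)$ is the set of Borel probability measures on $E$, and $\lambda_E$ is the Lebesgue measure on a cube $E$.
- $\mathcal W$ is the $1$-Wasserstein distance for $\|\cdot\|$. We use it in its Kantorovich–Rubinstein form [Vil09, Particular Case 5.16],
$$\mathcal W(\mu,\mu')=\sup\Big\{\int f\,d(\mu-\mu') : f\text{ is }1\text{-Lipschitz}\Big\}.$$
In particular, $\mathcal W$ is convex in each argument, and $\mathcal W\le1$ on a unit cube.
- $a\lesssim b$ means $a\le Cb$ with $C$ independent of $M$, and $a\sim b$ means $a\lesssim b\lesssim a$.

## 2 Theoretical results

We fix the model in Section 2.1, treat the two estimators in Sections 2.2 and 2.3, and discuss the bounds in Section 2.4.

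### 2.1 Setup

Let $\mathbb X=[0,1]^{d_{\mathbb X}}$ and $\mathbb Y=[0,1]^{d_{\mathbb Y}}$. Let $x\mapsto P_x$ be a probability kernel from $\mathbb X$ to $\mathbb Y$. The assumptions are those of [BCJ25].

**Assumption 1.** For some $L\ge0$ and all $x,x'\in\mathbb X$, we have $\mathcal W(P_x,P_{x'})\le L\|x-x'\|$.

**Assumption 2.** The observations $(X_m,Y_m)_{m=1}^M$ are i.i.d. with law $\xi(dx)P_x(dy)$, where $\xi\ge\underline c\,\lambda_{\mathbb X}$ for some $\underline c\in(0,1]$.

Put $d_*=2\vee d_{\mathbb Y}$. For $\varepsilon\in(0,1]$ and $M\ge1$, define
$$J(\varepsilon)=\int_\varepsilon^2t^{1-d_{\mathbb Y}}\,dt,
\qquad
\Lambda(M)=\begin{cases}
M^{-1/(d_{\mathbb X}+2)},& d_{\mathbb Y}=1,\\
M^{-1/(d_{\mathbb X}+2)}\sqrt{1+\ln M},& d_{\mathbb Y}=2,\\
M^{-1/(d_{\mathbb X}+d_{\mathbb Y})},& d_{\mathbb Y}\ge3.
\end{cases}$$
Below, $C$ depends only on $d_{\mathbb X},d_{\mathbb Y},L,\underline c$ and the constants implicit in the choice of $r$ or $k$.

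### 2.2 Results on $r$-box estimator

**Definition 3.** Let $r\in(0,\frac12]$. For $x\in\mathbb X$, obtain $\beta^r(x)$ by clipping each coordinate of $x$ to $[r,1-r]$. Then $\mathcal B^r(x)=B(\beta^r(x),r)$ is a cube of side $2r$ that lies in $\mathbb X$ and contains $x$. The *$r$-box estimator* $\hat P^r_x$ is the empirical measure of the $Y_m$ with $X_m\in\mathcal B^r(x)$. If there are none, it is $\lambda_{\mathbb Y}$.

The following two theorems are proved in Sections 3.2 and 3.3, respectively.

**Theorem 4.** *Under Assumptions 1 and 2, for all $x\in\mathbb X$ and $\varepsilon\in(0,1]$,*
$$\mathbb E\,\mathcal W(P_x,\hat P^r_x)\le 2Lr+2\varepsilon+\sqrt{\frac{2J(\varepsilon)}{\underline c\,(M+1)(2r)^{d_{\mathbb X}}}}.\tag{1}$$
*If $r\sim M^{-1/(d_{\mathbb X}+d_*)}$, then for every $\nu\in\mathcal P(\mathbb X)$,*
$$\mathbb E\int_{\mathbb X}\mathcal W(P_x,\hat P^r_x)\,\nu(dx)\le\sup_{x\in\mathbb X}\mathbb E\,\mathcal W(P_x,\hat P^r_x)\le C\Lambda(M).$$

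**Theorem 5.** *Under Assumption 2, if $\nu\in\mathcal P(\mathbb X)$ satisfies $\nu\le\overline C\lambda_{\mathbb X}$, then*
$$\operatorname{Var}\Big[\int_{\mathbb X}\mathcal W(P_x,\hat P^r_x)\,\nu(dx)\Big]\le\frac{4^{d_{\mathbb X}+1}\,\overline C}{\underline c\,(M+1)}.$$

### 2.3 Results on $k$-nearest-neighbor estimator

**Definition 6.** Let $1\le k\le M$. Let $U_1,\dots,U_M$ be i.i.d. uniform marks on $[0,1]$, independent of the data. For $x\in\mathbb X$, order the indices $m$ by increasing $\|X_m-x\|$, and by increasing $U_m$ in case of equality. The *$k$-nearest-neighbor estimator* $\check P^k_x$ is the empirical measure of the $Y_m$ over the first $k$ indices.

**Remark 7.** The marks implement the uniform tie-breaking of [BCJ25], so $\xi$ may have atoms. That paper does not specify how the choices at different query points are coupled. Theorem 8 does not depend on this coupling, and Theorem 9 uses the one just given.

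The next two theorems are proved together with Theorems 4 and 5.

**Theorem 8.** *Under Assumptions 1 and 2, for all $x\in\mathbb X$ and $\varepsilon\in(0,1]$,*
$$\mathbb E\,\mathcal W(P_x,\check P^k_x)\le L\Big(\frac{k}{\underline c\,(M+1)}\Big)^{1/d_{\mathbb X}}+2\varepsilon+\sqrt{\frac{J(\varepsilon)}k}.\tag{2}$$
*If $k\sim M^{d_*/(d_{\mathbb X}+d_*)}$, then for every $\nu\in\mathcal P(\mathbb X)$,*
$$\mathbb E\int_{\mathbb X}\mathcal W(P_x,\check P^k_x)\,\nu(dx)\le\sup_{x\in\mathbb X}\mathbb E\,\mathcal W(P_x,\check P^k_x)\le C\Lambda(M).$$

**Theorem 9.** *Under Assumption 2, for every $\nu\in\mathcal P(\mathbb X)$, the variance of $\int_{\mathbb X}\mathcal W(P_x,\check P^k_x)\,\nu(dx)$ is at most $1/k$. If $\nu\le\overline C\lambda_{\mathbb X}$, then also*
$$\operatorname{Var}\Big[\int_{\mathbb X}\mathcal W(P_x,\check P^k_x)\,\nu(dx)\Big]\le\frac{2^{2d_{\mathbb X}+1}\,\overline C}{\underline c\,(M+1)}.$$

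### 2.4 Comments on the convergence rate

Nothing in this subsection is used in the proofs.

#### 2.4.1 On the expectation

**Comparison.** The choices of $r$ and $k$ are those of [BCJ25, Theorems 7 and 10]. The rates coincide for $d_{\mathbb Y}\ne2$. For $d_{\mathbb Y}=2$, the factor $\ln M$ found there becomes $\sqrt{1+\ln M}$.

**Sharpness.** For $d_{\mathbb Y}=2$ and $M\ge2$, one can do slightly better by taking $h=(\ln M/M)^{1/(d_{\mathbb X}+2)}$ in (6) below. Both estimators then have expected error $\lesssim h$. This rate, and $\Lambda(M)$ for $d_{\mathbb Y}\neq2$, match the minimax lower bounds for uniform features in [PMK26, Theorem 2.5 and Section 3.2].

#### 2.4.2 On the fluctuation

**The $r$-box estimator.** Theorem 5 has $\overline C/\underline c$ where [BCJ25, Theorem 8] has its square. This is an improvement, since $\overline C\ge1\ge\underline c$.

**The nearest-neighbor estimator.** The bound for dominated $\nu$ in [BCJ25, Theorem 11] is at least $2^{2d_{\mathbb X}+1}(\overline C/\underline c)^2M/(M-1)^2$, so Theorem 9 implies it. With $k$ as in Theorem 8 and $d_*\le d_{\mathbb X}$, that bound has order $M^{-2d_*/(d_{\mathbb X}+d_*)}\ln M$. Theorem 9 gives the order $M^{-1}$ in all dimensions, as conjectured in [BCJ25, Section 2.4.2].

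The denominator $d_{\mathbb X}+d_*$ is printed there as $d_{\mathbb X}+d_{\mathbb Y}$, which we read as a misprint. This affects the comparison only for $(d_{\mathbb X},d_{\mathbb Y})=(2,1)$, where the printed rate is smaller than the bound from which it is deduced.

## 3 Proofs

### 3.1 Auxiliary notations and lemmas

Write $\widehat P_x$ for either estimator, and $I_x\subseteq\{1,\dots,M\}$ for the cluster of indices it uses. Define
$$n_x=1\vee|I_x|,\qquad w_m(x)=\frac{\mathbf 1_{\{m\in I_x\}}}{n_x}.$$
The weights $w_m(x)$ sum to at most $1$. They are determined by finitely many inequalities, so they are jointly measurable in $x$, the features and the marks. We also define a radius $\rho_x$ and a constant $\kappa$.

- For the box, $\rho_x=2r$ and $\kappa=2$.
- For nearest neighbors, $\rho_x=\max_{m\in I_x}\|X_m-x\|$ and $\kappa=1$.

In both cases $\|X_m-x\|\le\rho_x\le1$ for all $m\in I_x$, and one of $\rho_x$, $n_x$ is deterministic. The first lemma controls the other.

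**Lemma 10.** *Under Assumption 2, for every $x\in\mathbb X$,*
$$\mathbb E\Big[\frac{\rho_x^{d_{\mathbb X}}}{n_x}\Big]\le\frac{\kappa}{\underline c\,(M+1)}.$$

*Proof.* Add an independent copy $(X_0,U_0)$ of $(X_1,U_1)$. Let $w'_0,\dots,w'_M$ be the weights at $x$ in the enlarged sample, for the same $r$ or $k$. They are exchangeable and sum to at most $1$, so $\mathbb E\,w'_0\le1/(M+1)$.

Let $A=\mathcal B^r(x)$ for the box, and $A=\{x'\in\mathbb X:\|x'-x\|<\rho_x\}$ for nearest neighbors. The set $A$ depends only on the original sample. It is a product of intervals of length at least $\rho_x$, so $\xi(A)\ge\underline c\,\rho_x^{d_{\mathbb X}}$. If $X_0\in A$, then the index $0$ belongs to the new cluster, which has at most $\kappa n_x$ elements. Integrating over $X_0$ first, we get
$$\frac1{M+1}\ge\mathbb E\,w_0'\ge\mathbb E\Big[\frac{\xi(A)}{\kappa n_x}\Big]\ge\frac{\underline c}{\kappa}\,\mathbb E\Big[\frac{\rho_x^{d_{\mathbb X}}}{n_x}\Big].\qquad\square$$

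In the second lemma, a vector field plays the part of the distribution function.

**Lemma 11.** *Let $V_1,\dots,V_n$ be independent random points of $\mathbb Y$. Let $\hat\mu$ be their empirical measure and $\bar\mu$ the average of their laws. For every $\varepsilon\in(0,1]$,*
$$\mathbb E\,\mathcal W(\hat\mu,\bar\mu)\le2\varepsilon+\sqrt{J(\varepsilon)/n}.$$

*Proof.* Write $d=d_{\mathbb Y}$, $a=d2^d$ and $K(u)=u/(a\|u\|^d)$. Let $\sigma$ be the uniform probability on the surface of $[-1,1]^d$. This surface has area $a$, so polar coordinates read
$$\int_{\mathbb R^d}\varphi(u)\,du=a\int_0^\infty\!\!\int\varphi(t\theta)\,\sigma(d\theta)\,t^{d-1}dt.\tag{3}$$

Let $o$ be the center of $\mathbb Y$ and $Q=B(o,1)$. Take a $1$-Lipschitz $f$ on $\mathbb Y$ with $f(o)=0$. It extends to a $1$-Lipschitz function on $\mathbb R^d$ vanishing outside $Q$: compose it with the coordinatewise projection onto $\mathbb Y$, and clip the value at $z$ between $\pm(1-\|z-o\|)^+$. The extension is differentiable almost everywhere by Rademacher's theorem. Integrate its derivative along the rays from $y$, average over directions, and apply (3). This gives, for every $y$,
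$$f(y)=\int\!\!\int_0^\infty\nabla f(y-t\theta)\cdot\theta\,dt\,\sigma(d\theta)=\int_Q\nabla f(z)\cdot K(y-z)\,dz.$$
Since $|\nabla f\cdot v|\le\|v\|$ and $K$ is locally integrable, Fubini's theorem and the dual form of $\mathcal W$ yield
$$\mathcal W(\hat\mu,\bar\mu)\le\int_Q\Big\|\int K(y-z)\,(\hat\mu-\bar\mu)(dy)\Big\|\,dz.\tag{4}$$

Split $K=K_0+K_1$, where $K_0(u)=K(u)\mathbf 1_{\{\|u\|\le\varepsilon\}}$. By (3), for every $y\in\mathbb Y$,
$$\int_Q\|K_0(y-z)\|\,dz\le\varepsilon,\qquad\int_Q\|K_1(y-z)\|^2\,dz\le\frac{J(\varepsilon)}a.$$
Hence $K_0$ contributes at most $2\varepsilon$ to (4). The remaining field $S(z)=\int K_1(y-z)\,(\hat\mu-\bar\mu)(dy)$ is an average of $n$ independent centered vectors. Adding the variances of its $d$ coordinates gives
$$\mathbb E\|S(z)\|^2\le\frac d{n^2}\sum_{i=1}^n\mathbb E\|K_1(V_i-z)\|^2.$$
As $Q$ has volume $2^d$, the Cauchy–Schwarz inequality gives
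$$\mathbb E\int_Q\|S(z)\|\,dz\le\Big(2^d\cdot\frac dn\cdot\frac{J(\varepsilon)}a\Big)^{1/2}=\sqrt{J(\varepsilon)/n}.\qquad\square$$

### 3.2 Proof of Theorems 4 and 8

Fix $x$ and condition on $\mathscr G$, the $\sigma$-algebra generated by the features and marks. Then $I_x$ is fixed, and the $Y_m$ are independent with laws $P_{X_m}$.

Suppose that $I_x\ne\emptyset$, and put $\bar\mu=\sum_mw_m(x)P_{X_m}$. Convexity and Assumption 1 give $\mathcal W(P_x,\bar\mu)\le L\rho_x$. By the triangle inequality and Lemma 11,
$$\mathbb E\big[\mathcal W(P_x,\widehat P_x)\,\big|\,\mathscr G\big]\le L\rho_x+2\varepsilon+\sqrt{J(\varepsilon)/n_x}.$$
This also holds if $I_x=\emptyset$: then $n_x=1$, and $J(\varepsilon)\ge1-\varepsilon$ makes the right side at least $1$. Jensen's inequality now gives
$$\mathbb E\,\mathcal W(P_x,\widehat P_x)\le L\big(\mathbb E\,\rho_x^{d_{\mathbb X}}\big)^{1/d_{\mathbb X}}+2\varepsilon+\sqrt{J(\varepsilon)\,\mathbb E[1/n_x]}.\tag{5}$$
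Lemma 10 with $\rho_x=2r$ turns (5) into (1). With $n_x=k$, it turns (5) into (2).

It remains to choose the parameters. Let $h\in(0,1]$, and take $\varepsilon=h$, $r\sim h$ and $k\sim Mh^{d_{\mathbb X}}$. Both (1) and (2) become
$$\sup_{x\in\mathbb X}\mathbb E\,\mathcal W(P_x,\widehat P_x)\lesssim h+\sqrt{\frac{J(h)}{Mh^{d_{\mathbb X}}}}.\tag{6}$$
The choices in the theorems correspond to $h=M^{-1/(d_{\mathbb X}+d_*)}$, for which $Mh^{d_{\mathbb X}}=h^{-d_*}$. Moreover, $J(h)$ is at most $2$, $\ln(2/h)$ or $h^{2-d_{\mathbb Y}}$, according as $d_{\mathbb Y}=1$, $d_{\mathbb Y}=2$ or $d_{\mathbb Y}\ge3$. So the right side of (6) is $\lesssim\Lambda(M)$. The inequality involving $\nu$ follows from Tonelli's theorem. $\square$

### 3.3 Proof of Theorems 5 and 9

We use the Efron–Stein inequality in the following form [BLM13, Theorem 3.1]. Let $Z$ be a bounded function of independent variables $T_1,\dots,T_M$, and let each $Z_m$ be a bounded function of $(T_\ell)_{\ell\ne m}$. Then $\operatorname{Var}Z\le\sum_m\mathbb E(Z-Z_m)^2$.

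Take $T_m=(X_m,Y_m,U_m)$ and $Z=\int\mathcal W(P_x,\widehat P_x)\,\nu(dx)$. Let $Z_m$ be the same quantity computed without the $m$-th observation. If $k=M$, place the missing atom at the origin.

The deletion leaves $\widehat P_x$ unchanged when $m\notin I_x$. When $m\in I_x$, the old and new estimators both dominate $\sum_{\ell\ne m}w_\ell(x)\delta_{Y_\ell}$, which has mass $1-w_m(x)$. Since $\mathbb Y$ has diameter $1$, they are within distance $w_m(x)$ in either case. Therefore $|Z-Z_m|\le\int w_m\,d\nu$, and
$$\operatorname{Var}Z\le\mathbb E\iint H(x,x')\,\nu(dx')\,\nu(dx),\qquad H(x,x')=\sum_{m=1}^Mw_m(x)w_m(x')\le\frac1{n_x}.$$
For nearest neighbors, this already gives the bound $1/k$.

Now let $\nu\le\overline C\lambda_{\mathbb X}$. As $H$ is symmetric, we may restrict the double integral to $\{\rho_{x'}\le\rho_x\}$ at the cost of a factor $2$. On this set, $H(x,x')>0$ forces $\|x-x'\|\le2\rho_x$, because the two clusters share an observation. By Lemma 10,
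$$\operatorname{Var}Z\le2\int\mathbb E\Big[\frac{\overline C\,(4\rho_x)^{d_{\mathbb X}}}{n_x}\Big]\nu(dx)\le\frac{2\kappa\,4^{d_{\mathbb X}}\,\overline C}{\underline c\,(M+1)}.$$
This is Theorem 5 for $\kappa=2$ and Theorem 9 for $\kappa=1$. $\square$

## 4 Weakness and potential improvement

**Other distances and spaces.** Lemma 11 relies on the dual form of the $1$-Wasserstein distance and on the boundedness of $\mathbb Y$. Distances of higher order and unbounded targets would need further arguments.

**Dependent data.** Lemma 10 relies on exchangeability, so it does not apply directly to observations along a Markov trajectory.

**Scope.** We have not revisited the neural estimator of [BCJ25] or the exponential tail bounds in its appendix.
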